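\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\allowdisplaybreaks

\begin{document}

\title{Rigidity of Fading-Memory Reinforcement Learning Algorithms under Markovian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first convergence guarantees for Adam-type reinforcement learning (RL) were proved for AMSGrad, whose second-moment estimate never forgets. The optimizers used in practice forget exponentially fast. We determine exactly which optimizers with fading memory converge under Markovian sampling, allowing the update to be any locally Lipschitz function of the gradient history with linear growth. Every such optimizer that makes policy gradient (PG) or temporal difference (TD) learning converge is stochastic gradient descent with a \emph{constant} gain matrix $M$, up to a buffer that only postpones updates. For PG, convergence holds if and only if the optimizer has this form with $M+M^T$ definite. For linear TD, it holds if and only if the optimizer has this form with $M$ symmetric positive definite. Optimizers not of this form fail on chains arbitrarily close to independent sampling, even though some of them converge under independent sampling. We also find the memory needed for approximate convergence. For PG with discount factor $\gamma$, an adaptive optimizer that reaches gradient error $\epsilon$ must look back $\Omega((1-\gamma)^{-1}\log(1/\epsilon))$ steps, and a lagged variant of Adam attains this order.
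\end{abstract}

\section{Introduction}

Reinforcement learning (RL) algorithms such as policy gradient (PG) \citep{sutton2000} and temporal difference (TD) learning \citep{sutton1988} produce gradient estimates along a Markov trajectory and pass them to an optimizer. That optimizer is usually Adam \citep{kingma2015} rather than stochastic gradient descent (SGD). \citet{xiong2020} gave the first non-asymptotic guarantees for Adam-type PG and TD under Markovian sampling. Their results concern AMSGrad \citep{reddi2018}, which keeps a running maximum of the second-moment estimate. One large gradient then lowers the learning rate for the rest of the run. This is a real restriction in RL, where the scale of the gradient changes with the policy.

It has been unclear whether such permanent memory is needed. \citet{reddi2018} showed that Adam can fail, and asserted without a general proof that any method that scales its updates by an essentially fixed window of past gradients fails too. For independent and identically distributed (i.i.d.) samples this is false. It is enough to remove the current gradient from the normalizer \citep{zhou2019,taniguchi2024}. One might hope for a similar repair in RL, and counterexamples to individual optimizers cannot rule one out.

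{\em This paper characterizes all optimizers with fading memory for which PG and TD converge under Markovian sampling.} The characterization shows that no such repair exists.

\subsection{Our Contribution}

We treat an optimizer as a map from gradient histories to updates. We assume no moving-average structure, coordinate-wise structure or scale invariance.

(1) We prove a rigidity theorem (Theorem \ref{thm:rigid}). Either the optimizer is SGD with a constant gain and a buffer, or it turns some zero-mean Markovian gradient stream into updates with nonzero mean. The stream can be taken arbitrarily close to i.i.d.

(2) We obtain necessary and sufficient conditions on the optimizer for the convergence of PG with nonlinear policies (Theorem \ref{thm:pg}) and of unprojected linear TD (Theorem \ref{thm:td}). For TD, every convergent optimizer tracks plain preconditioned TD on the same samples, with mean squared difference $\mathcal O(1/t)$. Schedules for the hyper-parameters do not evade the obstruction as long as memory fades uniformly (Proposition \ref{prop:tv}).

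(3) We give matching bounds on how far back an adaptive optimizer must look to bring the PG error below $\epsilon$ (Theorem \ref{thm:mem}).

The main technical idea is to connect i.i.d.\ and periodic gradient streams by a family of chains with restarts. The mean update is analytic in the restart probability. Analytic continuation carries a zero mean from weakly dependent streams to periodic ones, and periodic streams force the total response of the optimizer to be linear.

\subsection{Related Work}

\textbf{Adaptive RL algorithms:} Besides \citet{xiong2020}, adaptive TD was analyzed by \citet{sun2021} with AdaGrad-type scaling, which also has permanent memory. \citet{zheng2026} study Adam for stochastic dynamic systems. Closest to our subject, \citet{an2026} show that adaptive optimizers can rank policies incorrectly with dependent data, and propose a two-run remedy. To our knowledge, no earlier work classifies the convergent optimizers.

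\textbf{Non-convergence of Adam:} \citet{reddi2018} and \citet{heilman2026} construct periodic gradient sequences on which Adam and related methods have nonzero average regret. \citet{dereich2025} prove for a class of i.i.d.\ quadratic problems that Adam finds the minimizer only for symmetric data, using the stationary mean of its update. Our use of periodic inputs and of the mean update follows these works. Their arguments use the formula of the optimizer, whereas ours derive its form from convergence.

\textbf{Repairs of adaptive methods:} AdaShift \citep{zhou2019} delays the second-moment estimate. ADOPT \citep{taniguchi2024} also normalizes before applying momentum, and converges with any $\beta_2$ under i.i.d.\ sampling. Our lagged rule is their construction with a longer delay. Error feedback \citep{karimireddy2019} stores the untransmitted part of each gradient, and has been applied to TD by \citet{mitra2024}. Our result says that a repair with fading memory must have this form.

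\textbf{Mathematical tools:} Our notion of fading memory is a quantitative version of that of \citet{boyd1985}. The passage from periodic sums to a telescoping term is in the spirit of \citet{livsic1972}, although our proof is direct. Complex-analytic extrapolation bounds like ours appear in population recovery \citep{polyanskiy2017}. For the convergence proofs we adapt the auxiliary sequence and the frozen-policy comparison used by \citet{xiong2020}, and the Poisson equation method \citep{benveniste1990}. That noise prevents convergence to unstable points goes back to \citet{pemantle1990}.

\section{Preliminary}

\subsection{Markov Decision Process}

A Markov decision process (MDP) has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a kernel $\mathbb P(\cdot|s,a)$, rewards $R(s,a)\in[0,R_{\max}]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\zeta$. For a policy $\pi$, let $Q^\pi(s,a)=\E[\sum_{k\ge0}\gamma^kR(s_k,a_k)\mid s_0=s,a_0=a]$.

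\subsection{Update Rules with Fading Memory}

Fix $d\geq1$ and $\lambda\in(0,1)$. A \emph{history} is a sequence $x=(x_0,x_1,\dots)$ in $\R^d$, with the newest entry first, such that $\norm{x}_\lambda:=\sum_k\lambda^k\norm{x_k}<\infty$. An \emph{update rule} is a map $F$ from histories to $\R^d$. Given gradient estimates $g_1,g_2,\dots$ and a deterministic $\theta_1$, it produces
\begin{equation}\label{eq:update}
u_t=F(g_t,\dots,g_1,0,0,\dots),\qquad \theta_{t+1}=\theta_t-\alpha_tu_t,\qquad \alpha_t=\alpha/\sqrt t,
\end{equation}
where $\alpha>0$ is arbitrary and fixed throughout.

\begin{assumption}[Fading memory]\label{asp:fade}
$F$ is Lipschitz with respect to $\norm{\cdot}_\lambda$ on every bounded set, and $\norm{F(x)}\le C_F\norm{x}_\lambda$ for some $C_F$.
\end{assumption}

Let $\beta_1,\beta_2\in[0,1)$, $\epsilon_0>0$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$, with all variables zero for $t\le0$. Two examples are
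\begin{align}
\text{Adam:}\quad&m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad u_t=m_t/(\sqrt{v_t}+\epsilon_0);\nonumber\\
\text{lagged Adam:}\quad&u_t=\beta_1u_{t-1}+(1-\beta_1)\,g_t/(\sqrt{v_{t-L-1}}+\epsilon_0).\label{eq:lag}
\end{align}
With lag $L=0$, rule \eqref{eq:lag} is ADOPT up to its initialization and the form of its stabilizer. Both rules satisfy Assumption \ref{asp:fade} when $\lambda^2>\max(\beta_1,\beta_2)$, because each coordinate of $\sqrt{v_t}$ is a weighted $\ell_2$ seminorm of the history. So do RMSProp, gradient clipping and SGD with momentum. AMSGrad does not.

\begin{definition}
Let $q_t=\sum_{i\le t}\lambda^{t-i}\norm{g_i}$. The rule $F$ is \emph{buffered SGD with gain} $M\in\R^{d\times d}$ if there is a constant $C$ such that, for every input sequence,
\begin{equation}\label{eq:buffer}
u_t=Mg_t+h_{t-1}-h_t,\qquad h_0=0,\qquad \norm{h_t}\le Cq_t .
\end{equation}
\end{definition}

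Such a rule can choose when a gradient is applied, but not how much of it is applied in total. The buffer $h_t$ holds the part still pending. Momentum, $u_t=m_t$, is the case $M=I$ and $h_t=\beta_1m_t/(1-\beta_1)$.

Averaging \eqref{eq:buffer} over time for a constant input gives
\begin{equation}\label{eq:steady}
F(y,y,y,\dots)=My\qquad\text{for all }y\in\R^d .
\end{equation}
Hence a rule whose response to a constant gradient is nonlinear is not buffered SGD. This applies to clipping, and to Adam, RMSProp and \eqref{eq:lag}, whose response is $y/(|y|+\epsilon_0)$.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean or operator norm and $\mathbf e_i$ for the standard basis. Products, quotients and scalar functions of vectors act coordinate-wise. The constants $c,C>0$ may change between occurrences and never depend on time.

Let $\mathcal X_G$ be the set of histories whose entries have norm at most $G$. Put $B_G=\sup_{\mathcal X_G}\norm F$. Let $K_G$ be the infimum of $\sum_k\omega_k$ over all weights $\omega_k\ge0$ such that $\norm{F(x)-F(y)}\le\sum_k\omega_k\norm{x_k-y_k}$ on $\mathcal X_G$. Both are finite under Assumption \ref{asp:fade}.

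\section{Rigidity of Update Rules under Markovian Sampling}

A \emph{word} is a finite sequence $w=(w_0,\dots,w_{n-1})$ in $\R^d$. It is \emph{balanced} if $\sum_iw_i=0$. The \emph{cyclic chain} with parameter $\rho\in[0,1]$ starts uniformly on $\Z_n$. At each step it moves from $i$ to $i+1$ with probability $\rho$, and otherwise restarts at a uniform state. It is stationary, and from any state its total variation distance to equilibrium after $t$ steps is at most $\rho^t$. It is i.i.d.\ for $\rho=0$ and periodic for $\rho=1$.

Extend the chain $(i_t)$ to all integer times and define the \emph{drift}
\[
b_w(\rho)=\E\,F(w_{i_0},w_{i_{-1}},w_{i_{-2}},\dots).
\]
For balanced $w$, this is the mean update produced by a gradient stream of mean zero.

\begin{theorem}[Rigidity]\label{thm:rigid}
Under Assumption \ref{asp:fade}, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $F$ is buffered SGD, and $b_w(\rho)=0$ for every balanced $w$ and every $\rho\in[0,1]$.
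\item[(b)] There is a balanced word $w$, with at least $d$ zero letters, such that $b_w(\rho)\ne0$ for all but finitely many $\rho\in[0,1]$.
\end{enumerate}
\end{theorem}

Exceptional values of $\rho$ do occur. Rule \eqref{eq:lag} has $b_w(0)=0$ for every balanced $w$, since under i.i.d.\ sampling $g_t$ is independent of its normalizer. Theorem \ref{thm:rigid} shows that only buffered SGD keeps this property on an interval $[0,\rho_0]$, however small $\rho_0>0$ is.

\section{Convergence of PG under Markovian Sampling}

\subsection{Policy Gradient with a General Update Rule}

For policies $\pi_\theta$, $\theta\in\R^d$, let $J(\theta)=(1-\gamma)\E\sum_{k\ge0}\gamma^kR(s_k,a_k)$ with $s_0\sim\zeta$. Let $\mu_\theta$ be the normalized discounted state distribution. The policy gradient theorem \citep{sutton2000} states that
\[
\nabla J(\theta)=-\sum_s\mu_\theta(s)\,\bar g(\theta,s),\qquad \bar g(\theta,s):=-\sum_aQ^{\pi_\theta}(s,a)\nabla\pi_\theta(a|s).
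\]
We use the sampling scheme of \citet{konda2002} and \citet{xiong2020}:
\[
s_1\sim\zeta,\qquad a_t\sim\pi_{\theta_t}(\cdot|s_t),\qquad s_{t+1}\sim\gamma\mathbb P(\cdot|s_t,a_t)+(1-\gamma)\zeta .
\]
For fixed $\theta$, the resulting state kernel $\hat P_\theta$ has stationary distribution $\mu_\theta$. At each step an estimate $g_t$ is formed and $\theta_t$ is updated by \eqref{eq:update}.

\subsection{Technical Assumptions}

\begin{assumption}\label{asp:pg}
The score $\nabla\log\pi_\theta(a|s)$ is bounded and Lipschitz in $\theta$, uniformly in $(s,a)$. Given the past, the law of $(a_t,g_t,s_{t+1})$ depends only on $(\theta_t,s_t)$. For every value of this pair, $g_t$ has mean $\bar g(\theta_t,s_t)$ and $\norm{g_t}\le G$.
\end{assumption}

One example is the \emph{exact estimator} $g_t=\bar g(\theta_t,s_t)$, whose only noise comes from the state. Another is the \emph{rollout estimator} $g_t=-\hat Q_t\nabla\log\pi_{\theta_t}(a_t|s_t)$ of \citet{zhang2020} and \citet{xiong2020}. Here $\hat Q_t=\sum_{k=0}^{H}\gamma^{k/2}R(s'_k,a'_k)$ is computed on a separate trajectory from $(s_t,a_t)$, with $\Pr(H\ge k)=\gamma^{k/2}$.

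A \emph{PG problem} consists of an MDP, a policy class and an estimator satisfying Assumption \ref{asp:pg}, together with $\theta_1$. We call $F$ \emph{PG-consistent} if on every PG problem
\[
\mathcal E_T:=\frac1T\sum_{t=1}^T\E\norm{\nabla J(\theta_t)}^2\longrightarrow0 .
\]
This average is the quantity bounded in the proofs of \citet{xiong2020}.

\subsection{Characterization of Convergence for PG}

\begin{theorem}[Convergent rules for PG]\label{thm:pg}
Under Assumption \ref{asp:fade}, $F$ is PG-consistent if and only if it is buffered SGD and $M+M^T$ is definite. In that case $\mathcal E_T=\mathcal O(\log T/\sqrt T)$.

If $F$ is not buffered SGD, then for all but finitely many $\gamma\in(0,1)$ there are a finite MDP with discount factor $\gamma$ and a policy class such that $\liminf_T\mathcal E_T>0$ for every $\theta_1$. Such examples exist for the exact estimator and for the rollout estimator.
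\end{theorem}

The positive definite case ascends $J$ and the negative definite case descends it. Stationarity does not distinguish the two. By \eqref{eq:steady}, the theorem excludes every normalized or clipped rule in our class, including ADOPT with any fixed lag.

\subsection{Implication on the Memory of Adaptive Rules}

An adaptive rule may still have a small limiting error. To quantify this, normalize $G=1$ and write $B=B_1$, $K=K_1$. We use three more quantities.
\begin{itemize}
\item The \emph{error} $\mathrm{Err}_\gamma(F)$ is the supremum of $\limsup_T\sqrt{\mathcal E_T}$ over PG problems with discount factor $\gamma$ and $G=1$.
\item The \emph{adaptivity} $\Delta$ is the supremum of $\norm{b_w(1)}$ over balanced words with $\norm{w_i}\le1/2$. It vanishes for buffered SGD.
\item The \emph{memory} $N(\epsilon)$ is the least $N$ such that $\norm{F(x)-F(y)}\le\epsilon$ whenever $x,y\in\mathcal X_1$ agree in their first $N$ entries. It measures how far back the rule looks, not its storage.
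\end{itemize}

\begin{theorem}[Optimal memory]\label{thm:mem}
Let $\gamma\in[1/2,1)$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $F$ satisfies Assumption \ref{asp:fade} and $\mathrm{Err}_\gamma(F)\le\epsilon\le\Delta/2$, then
\[
N(\epsilon)\ \ge\ \frac{1}{20(1-\gamma)}\,\log\frac{\Delta^2}{4B\,\big(1+\sqrt d\,(4B+3K)\big)\,\epsilon}.
\]
\item[(b)] For lagged Adam \eqref{eq:lag}, there is $C_0$ depending only on $\beta_1,\beta_2,\epsilon_0$ such that $B,K,1/\Delta\le C_0$ and $N(\epsilon)\le L+C_0\log(2/\epsilon)$. On every PG problem with $G=1$,
\[
\mathcal E_T\le\frac{C(L+1)}{\sqrt T}+4\Big(1+\frac1{\epsilon_0}\Big)^2\gamma^{2L},
\]
where $C$ does not depend on $L$ or $T$.
\end{enumerate}
\end{theorem}

Taking $L=\lceil(1-\gamma)^{-1}\log(2(1+1/\epsilon_0)/\epsilon)\rceil$ in (b) gives error at most $\epsilon$. So, for fixed $d$ and among rules with $B,K,1/\Delta\le C_0$, the least memory for small error $\epsilon$ is
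\[
\Theta\Big(\frac{\log(1/\epsilon)}{1-\gamma}\Big),
\]
with constants independent of $\gamma$.

\section{Convergence of TD under Markovian Sampling}

\subsection{TD Learning with a General Update Rule}

A fixed policy generates a trajectory under $\mathbb P$, and its value function is approximated by $\phi(s)^T\theta$. We run \eqref{eq:update}, without projection, on
\[
g_t=g(\theta_t,O_t):=\big(\phi(s_t)^T\theta_t-R(s_t,a_t)-\gamma\phi(s_{t+1})^T\theta_t\big)\phi(s_t),\qquad O_t=(s_t,a_t,s_{t+1}).
\]

\subsection{Technical Assumptions}

\begin{assumption}\label{asp:td}
The state chain is finite, irreducible and aperiodic. The features satisfy $\norm{\phi(s)}\le1$ and span $\R^d$.
\end{assumption}

Let $A=\E[\phi(s)(\phi(s)-\gamma\phi(s'))^T]$, where $(s,s')$ is a stationary transition. Then $A+A^T$ is positive definite, and the stationary mean of $g(\theta,\cdot)$ is $A(\theta-\theta^*)$ for a unique $\theta^*$ \citep{tsitsiklis1997}. We call $F$ \emph{TD-consistent} if $\E\norm{\theta_t-\theta^*}^2\to0$ for every problem satisfying Assumption \ref{asp:td} and every $\theta_1$.

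\subsection{Characterization of Convergence for TD}

\begin{theorem}[Convergent rules for TD]\label{thm:td}
Under Assumption \ref{asp:fade}, $F$ is TD-consistent if and only if it is buffered SGD with a symmetric positive definite gain $M$. In that case, let $\theta'_{t+1}=\theta'_t-\alpha_tMg(\theta'_t,O_t)$ with $\theta_1'=\theta_1$. Then
\[
\E\norm{\theta_t-\theta^*}^2=\mathcal O(1/\sqrt t),\qquad \E\norm{\theta_t-\theta'_t}^2=\mathcal O(1/t).
\]
If $F$ is not buffered SGD, then for every $\gamma$ and all but finitely many $\rho\in[0,1)$ there is a problem on a cyclic chain with parameter $\rho$ such that $\Pr(\theta_t\to\theta^*)=0$ for every $\theta_1$.
\end{theorem}

TD is more restrictive than PG because $A$ can be nearly skew-symmetric, and this forces $M$ to be symmetric. The last statement remains true if the iterates are projected onto a ball centered at the origin, as in \citet{xiong2020}.

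\subsection{Implication on Hyper-parameter Schedules}

\begin{proposition}\label{prop:tv}
Replace $F$ in \eqref{eq:update} by rules $F_t$ that satisfy Assumption \ref{asp:fade} with the same $\lambda$ and the same constants. The averages $\frac1T\sum_{t\le T}F_t$ have a pointwise convergent subsequence. If the algorithm is PG-consistent or TD-consistent, then every subsequential limit is buffered SGD.
\end{proposition}

In particular, Adam is not repaired by bias correction, or by schedules for $\beta_1,\beta_2$ that stay bounded away from one.

\section{Conclusion}

An optimizer with fading memory that converges under Markovian sampling is buffered SGD. An adaptive method therefore needs memory that does not fade uniformly, as in AMSGrad, or it must accept a limiting error. For PG, that error can be made exponentially small in the ratio of the memory to the effective horizon, and no smaller.

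Our results are worst-case statements, and the hard instance depends on the optimizer. They do not cover discontinuous rules such as exact sign updates, rules that read $\theta_t$ directly, or data replay. Extending the classification to these cases is open.

\newpage
\appendix
\noindent\textbf{\Large Supplementary Materials}

\medskip
Two elementary facts are used repeatedly. First, summation by parts gives
\begin{equation}\label{eq:abel}
\Big\|\sum_{t=T_0}^{T}\frac{y_t-y_{t+1}}{\alpha_t}\Big\|\le\frac{2\sup_t\norm{y_t}}{\alpha_T}.
\end{equation}
Second, for a cyclic chain let $X_t=(w_{i_t},\dots,w_{i_1},0,\dots)$. This differs from the stationary history at time $t$ by $\mathcal O(\lambda^t)$ in $\norm{\cdot}_\lambda$, so
\begin{equation}\label{eq:mean}
\frac1T\sum_{t=1}^T\E F(X_t)\longrightarrow b_w(\rho).
\end{equation}

\section{Proof of Theorem \ref{thm:rigid}}

\subsection{Supporting Lemmas}

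Let $F^{(N)}(x)=F(x_0,\dots,x_{N-1},0,\dots)$.

\begin{lemma}\label{lem:analytic}
Fix a word $w$.
\begin{enumerate}
\item[(a)] If $\Phi$ is a function of $N$ letters of $w$ and $\norm\Phi\le B$, then $\E\,\Phi(w_{i_0},\dots,w_{i_{1-N}})$ is a polynomial in $\rho$. Its norm at any $\rho\in\mathbb C$ is at most $B(|\rho|+|1-\rho|)^N$.
\item[(b)] $b_w$ extends analytically to a connected open set containing $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $N\geq1$. Condition on the set $S$ of transitions, among the $N-1$ involved, that are not restarts. The conditional expectation $c_S$ does not depend on $\rho$, and $\norm{c_S}\le B$. The expectation equals $\sum_Sc_S\,\rho^{|S|}(1-\rho)^{N-1-|S|}$. The bound follows because $|\rho|+|1-\rho|\ge1$.

(b) On histories with letters from $w$ we have $F=\sum_{N\ge0}(F^{(N+1)}-F^{(N)})$, and the $N$th term is at most $C\lambda^N$ in norm. By (a), the series of expectations converges locally uniformly on the open ellipse $|\rho|+|1-\rho|<1/\lambda$, which contains $[0,1]$.
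\end{proof}

For a word $w$, let $W(w)=\sum_{t\ge1}u_t$ be the total response to the input $(w,0,0,\dots)$. The series converges geometrically by the growth bound in Assumption \ref{asp:fade}.

\begin{lemma}\label{lem:pad}
Let $w^1,\dots,w^m$ be words. Let $w[L]$ be their concatenation with $L$ zeros placed after each, and let $n_L$ be its length. Then $n_Lb_{w[L]}(1)\to\sum_jW(w^j)$ as $L\to\infty$.
\end{lemma}

\begin{proof}
The quantity $n_Lb_{w[L]}(1)$ is the sum of the outputs over one period of the two-sided periodic input. Consider position $k\ge1$ in the block $(w^j,0^L)$. The history there agrees, at all lags below $k+L$, with the history at time $k$ for the input $(w^j,0,0,\dots)$. All these histories lie in a bounded set independent of $L$, so the two outputs differ by at most $C\lambda^{k+L}$. Summing over $k$ gives an error $\mathcal O(\lambda^L)$. The terms of $W(w^j)$ beyond the block also sum to $\mathcal O(\lambda^L)$.
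\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

\textbf{Step 1: Buffered SGD has no drift.} Feed $g_t=w_{i_t}$ to \eqref{eq:buffer} with $w$ balanced. Then $\E g_t=0$ and $h_T$ is bounded, so $\frac1T\sum_{t\le T}\E u_t\to0$. By \eqref{eq:mean}, $b_w(\rho)=0$. Thus buffered SGD satisfies (a), which excludes (b).

\medskip\noindent
\textbf{Step 2: No periodic drift implies buffered SGD.} Suppose $b_w(1)=0$ for every balanced word with at least $d$ zero letters. By Lemma \ref{lem:pad},
\begin{equation}\label{eq:zero}
\sum_jW(w^j)=0\quad\text{whenever the letters of }w^1,\dots,w^m\text{ together sum to zero.}
\end{equation}
Let $f(y)$ be the value of $W$ on the one-letter word $(y)$. Then \eqref{eq:zero} gives $f(-y)=-f(y)$ and $f(y)+f(y')+f(-y-y')=0$. So $f$ is additive. Since $\norm{f(y)}\le C\norm y$, it is continuous, and hence $f(y)=My$ for a matrix $M$.

Apply \eqref{eq:zero} to the words $(g_1,\dots,g_t)$ and $(-\sum_{i\le t}g_i)$. This gives $W(g_1,\dots,g_t)=M\sum_{i\le t}g_i$, that is,
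\[
h_t:=\sum_{i\le t}(Mg_i-u_i)=\sum_{k\ge1}F(\underbrace{0,\dots,0}_{k},g_t,\dots,g_1,0,\dots).
\]
The $k$th term on the right has norm at most $C_F\lambda^kq_t$. This proves \eqref{eq:buffer}.

\medskip\noindent
\textbf{Step 3: Analytic continuation.} If $F$ is not buffered SGD, Step 2 gives a balanced $w$ with at least $d$ zero letters and $b_w(1)\ne0$. By Lemma \ref{lem:analytic}(b), $b_w$ has only finitely many zeros in $[0,1]$. \qed

\section{Proof of Theorem \ref{thm:pg}}

\subsection{Supporting Lemmas}

The first lemma converts drift into error. Let $w$ be balanced with $\norm{w_i}\le r$, where $r>0$. Put $\kappa=r/\sqrt d$ and
\[
f_i(\theta)=\sum_{j=1}^d\Big(\frac{w_{i,j}}2\sin2\theta_j-\kappa\cos\theta_j\Big),\qquad \nabla f_i(\theta)=w_i\cos2\theta+\kappa\sin\theta .
\]
Using $1-\cos2y=2\sin^2y$, we have
\begin{equation}\label{eq:f}
|f_i|\le\tfrac32r\sqrt d,\quad \norm{\nabla f_i}\le2r,\quad \norm{\nabla f_i(\theta)-w_i}\le3r\norm{\sin\theta},\quad \frac1n\sum_i\nabla f_i(\theta)=\kappa\sin\theta .
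\end{equation}

\begin{lemma}\label{lem:lower}
Let $(i_t)$ be the cyclic chain with parameter $\rho$, and let $\ell>0$, $G\ge r$. Suppose \eqref{eq:update} is run with $\norm{g_t}\le G$ and $\E\norm{g_t-(\nabla f_{i_t})(\theta_t/\ell)}\le\delta$ for all $t$. Then
\[
\norm{b_w(\rho)}\le K_G\delta+(2B_G+3rK_G)\,\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\norm{\sin(\theta_t/\ell)} .
\]
\end{lemma}

\begin{proof}
Choose a unit vector $\hat b$ with $\hat b^Tb_w(\rho)=\norm{b_w(\rho)}$, and set $\Psi(\theta)=\frac\ell2\hat b^T\sin(2\theta/\ell)$. The function $\Psi$ and its Hessian are bounded, and $\|\nabla\Psi(\theta)-\hat b\|\le2\norm{\sin(\theta/\ell)}$. Since $\norm{u_t}\le B_G$,
\[
\nabla\Psi(\theta_t)^Tu_t=\frac{\Psi(\theta_t)-\Psi(\theta_{t+1})}{\alpha_t}+\mathcal O(\alpha_t).
\]
By \eqref{eq:abel}, the average of the left side over $t\le T$ is $\mathcal O(1/\sqrt T)$, uniformly over sample paths. Next,
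\[
\hat b^TF(X_t)\le\nabla\Psi(\theta_t)^Tu_t+2B_G\norm{\sin(\theta_t/\ell)}+\norm{u_t-F(X_t)} .
\]
The definition of $K_G$ gives $\sum_{t\le T}\norm{u_t-F(X_t)}\le K_G\sum_{t\le T}\norm{g_t-w_{i_t}}$. By \eqref{eq:f}, $\E\norm{g_t-w_{i_t}}\le\delta+3r\E\norm{\sin(\theta_t/\ell)}$. Take expectations, average over $t$, and apply \eqref{eq:mean}.
\end{proof}

The second lemma gives all our upper bounds for PG. Let $\mathcal H_t$ be generated by $s_1,\dots,s_t$ and by the actions and estimates before time $t$.

\begin{lemma}\label{lem:upper}
Consider a PG problem and an integer $L\ge0$. Suppose $u_t=M_tg_t+h_{t-1}-h_t$, where $\norm{h_t}\le\bar h$, $\norm{M_t}\le\bar M$, and $y^TM_ty\ge m\norm y^2$ for all $y$ and some $m>0$. Suppose $M_{t+L}$ is $\mathcal H_t$-measurable for all $t\geq1$. Then, with $C$ independent of $L$ and $T$,
\[
\mathcal E_T\le\frac{C(L+1)}{\sqrt T}+\Big(\frac{2\bar MG\gamma^L}{m}\Big)^2 .
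\]
\end{lemma}

\begin{proof}
Since the score is bounded, $\pi_\theta(\cdot|s)$ and $\hat P_\theta(s,\cdot)$ are Lipschitz in $\theta$ in the $\ell_1$ norm, uniformly in $s$. Let $P_\theta$ be the state kernel without restarts. The resolvent identity for $(I-\gamma P_\theta)^{-1}$ shows that $Q^{\pi_\theta}$ is Lipschitz in the sup norm and $\mu_\theta$ is Lipschitz in $\ell_1$. Writing $\nabla\pi=\pi\nabla\log\pi$, we see that $\nabla J$ and $\bar g(\cdot,s)$ are Lipschitz, uniformly in $s$.

Fix $t$ and let $\delta_t=(L+1)\alpha_t$. The updates are bounded, so $\norm{\theta_k-\theta_t}\le C\delta_t$ for $t\le k\le t+L$. Let $\nu_k$ be the law of $s_k$ given $\mathcal H_t$. Then $\nu_{k+1}=\E[\hat P_{\theta_k}(s_k,\cdot)\mid\mathcal H_t]$ is within $C\delta_t$ of $\nu_k\hat P_{\theta_t}$ in $\ell_1$. The kernel $\hat P_{\theta_t}$ fixes $\mu_{\theta_t}$ and contracts differences of distributions by the factor $\gamma$. Hence $\norm{\nu_{t+L}-\mu_{\theta_t}}_1\le2\gamma^L+C\delta_t$, and
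\begin{equation}\label{eq:bias}
\norm{\E[g_{t+L}\mid\mathcal H_t]+\nabla J(\theta_t)}\le2G\gamma^L+C\delta_t .
\end{equation}

Let $z_k=\theta_k-\alpha_kh_{k-1}$. Then $z_{k+1}=z_k-\alpha_kM_kg_k+(\alpha_k-\alpha_{k+1})h_k$, and $\alpha_k-\alpha_{k+1}=\mathcal O(\alpha_k^2)$. For $k=t+L$ we have $\norm{z_k-\theta_t}\le C\delta_t$, so smoothness of $J$ gives
\[
\frac{J(z_{k+1})-J(z_k)}{\alpha_k}\ge-\nabla J(\theta_t)^TM_kg_k-C\delta_t .
\]
By \eqref{eq:bias}, the conditional expectation of the right side given $\mathcal H_t$ is at least
\[
m\norm{\nabla J(\theta_t)}^2-2\bar MG\gamma^L\norm{\nabla J(\theta_t)}-C\delta_t\ \ge\ \frac m2\norm{\nabla J(\theta_t)}^2-\frac{2\bar M^2G^2\gamma^{2L}}m-C\delta_t .
\]
Take expectations and sum over $t\le T$. As $J$ is bounded, \eqref{eq:abel} bounds the sum of the left sides by $C\sqrt{T+L}\le C(L+1)\sqrt T$. Also $\sum_{t\le T}\delta_t\le C(L+1)\sqrt T$. Dividing by $mT/2$ finishes the proof.
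\end{proof}

\subsection{Proof of Theorem \ref{thm:pg}}

\textbf{Step 1: Failure with the exact estimator.} Let $w$ be balanced with $\norm{w_i}\le r$, and let $0\le\rho\le\gamma$. Take $\mathcal S=\Z_n$, $\mathcal A=\{0,1\}$ and $\zeta$ uniform. For both actions, let $\mathbb P$ be the cyclic kernel with parameter $\rho/\gamma$. The sampled states then form the cyclic chain with parameter $\rho$. Put
\[
R_{\max}=6r\sqrt d,\qquad R(i,a)=aR_{\max},\qquad \pi_\theta(1|i)=\tfrac12-f_i(\theta)/R_{\max}\in[\tfrac14,\tfrac34].
\]
Actions do not affect transitions, so $Q^{\pi_\theta}(i,1)-Q^{\pi_\theta}(i,0)=R_{\max}$. Therefore $\bar g(\theta,i)=\nabla f_i(\theta)$ and $\nabla J(\theta)=-\kappa\sin\theta$. Assumption \ref{asp:pg} holds for the exact estimator with $G=2r$. Lemma \ref{lem:lower} with $\ell=1$, $\delta=0$, and Jensen's inequality give, for every $\theta_1$,
\begin{equation}\label{eq:exact}
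\norm{b_w(\rho)}\le\frac{\sqrt d}{r}\,(2B_{2r}+3rK_{2r})\,\liminf_T\sqrt{\mathcal E_T}.
\end{equation}
If $F$ is not buffered SGD, take $w$ from Theorem \ref{thm:rigid}(b) and $\rho=\gamma$. The left side is then positive for all but finitely many $\gamma$.

\medskip\noindent
\textbf{Step 2: Failure with the rollout estimator.} Keep $w$, $r$ and $\gamma$ with $b_w(\gamma)\ne0$. We add a counter to the state so that later rewards are negligible. Take $\mathcal S=\Z_n\times\{0,\dots,L\}$ and $\zeta$ uniform on $\Z_n\times\{0\}$. Both actions move $(i,k)$ to $(i+1,\min(k+1,L))$. In the sampled trajectory $(i_t,k_t)$, the first coordinate is the cyclic chain with parameter $\gamma$, and $\Pr(k_t=L)\le\gamma^L$.

At level $k=L$, let the rewards be zero and the policy uniform. For $k<L$ and a small $\eta>0$, set
\[
R((i,k),a)=a\,\eta^{2k},\qquad \pi_\theta(1|i,k)=1-\eta-\ell\,\eta^{-2k}f_i(\theta/\ell).
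\]
Choose $\ell>0$ so small that the last term is at most $\eta/2$ in absolute value. Then $\bar g(\theta,(i,k))=(\nabla f_i)(\theta/\ell)$ for $k<L$, and $\nabla J(\theta)=-(1-\gamma^L)\kappa\sin(\theta/\ell)$.

At a level $k<L$, every rollout returns $\hat Q_t=\eta^{2k}(a_t+\mathcal O(\eta^2))$. If $a_t=1$, then $g_t=(1+\mathcal O(\eta))(\nabla f_{i_t})(\theta_t/\ell)$. The action $a_t=0$ has probability between $\eta/2$ and $3\eta/2$, and gives $\norm{g_t}=\mathcal O(r\eta)$. At level $L$ we have $g_t=0$. So for small $\eta$,
\[
\norm{g_t}\le3r,\qquad \E\norm{g_t-(\nabla f_{i_t})(\theta_t/\ell)}\le\delta:=Cr(\eta+\gamma^L),
\]
with $C$ absolute. Choose $\eta$ and $L$ so that $K_{3r}\delta<\norm{b_w(\gamma)}$. Lemma \ref{lem:lower} gives $\liminf_T\mathcal E_T>0$.

\medskip\noindent
\textbf{Step 3: Definiteness is necessary.} Let $F$ be buffered SGD with $M+M^T$ not definite. There is a unit vector $v$ with $v^TMv=0$. Take one state, two actions, $R(a)=4\ell a$, $\pi_\theta(1)=\frac12+\frac14\sin(v^T\theta/\ell)$, $\theta_1=0$, and the exact estimator. Then $g_t=-\nabla J(\theta_t)=-\cos(v^T\theta_t/\ell)\,v$. Thus $v^TMg_t=0$, and $\norm{h_t}\le\bar h$ with $\bar h$ independent of $\ell$. Summation by parts gives
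\[
|v^T\theta_{t+1}|=\Big|\sum_{i\le t}\alpha_iv^T(h_i-h_{i-1})\Big|\le\alpha\bar h .
\]
For $\ell>\alpha\bar h$ we get $\norm{\nabla J(\theta_t)}\ge\cos1$ for all $t$.

\medskip\noindent
\textbf{Step 4: Sufficiency.} Let $F$ be buffered SGD. Since $\norm{g_t}\le G$, the buffer is bounded. If $M+M^T$ is positive definite, apply Lemma \ref{lem:upper} with $M_t=M$ and $L=\lceil\log T/(1-\gamma)\rceil$. If it is negative definite, the same proof applies with $(J,g_t,M)$ replaced by $(-J,-g_t,-M)$. \qed

\section{Proof of Theorem \ref{thm:mem}}

\textbf{Proof of the lower bound.} Let $w$ be balanced with $\norm{w_i}\le1/2$, and put $\Lambda=1+\sqrt d(4B+3K)$. By \eqref{eq:exact} with $r=1/2$,
\[
\norm{b_w(\rho)}\le(\Lambda-1)\epsilon\qquad\text{for all }\rho\in[0,\gamma].
\]
Let $N=N(\epsilon)$, so that $\|F-F^{(N)}\|\le\epsilon$ on $\mathcal X_1$. Choose a unit vector $\hat b$ with $\hat b^Tb_w(1)=\norm{b_w(1)}$. Let $\psi(p)$ be the stationary mean of $\hat b^TF^{(N)}$ under the cyclic chain with $\rho=1-p$, and set $p_0=1-\gamma\le1/2$. By Lemma \ref{lem:analytic}(a), $\psi$ is a polynomial, and
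\[
\psi(0)\ge\norm{b_w(1)}-\epsilon,\qquad |\psi|\le\Lambda\epsilon\ \text{ on }[p_0,2p_0],\qquad |\psi(p)|\le Be^{2N|p|}\ \text{ on }\mathbb C .
\]
Define $p(z)=p_0\big(\frac32-\frac14(z+z^{-1})\big)$ and $z_0=3+2\sqrt2$. Then $p(z_0)=0$. The circle $|z|=1$ is mapped onto $[p_0,2p_0]$. On the circle $|z|=z_0^2$ we have $|z+z^{-1}|\le34$, so $|p(z)|\le10p_0$. Hadamard's three-circle theorem, applied to $\psi(p(z))$ with radii $1,z_0,z_0^2$, gives
\[
|\psi(0)|^2\le\Lambda\epsilon\cdot Be^{20Np_0}.
\]
Take the supremum over $w$ and use $\epsilon\le\Delta/2$. We obtain $\Delta^2/4\le\Lambda\epsilon Be^{20N(1-\gamma)}$, which is (a).

\medskip\noindent
\textbf{Proof of the upper bound.} For rule \eqref{eq:lag}, $B\le1/\epsilon_0$. For $x,y\in\mathcal X_1$,
\[
\norm{F(x)-F(y)}\le(1-\beta_1)\sum_{k\ge0}\beta_1^k\Big(\frac{\norm{x_k-y_k}}{\epsilon_0}+\frac1{\epsilon_0^2}\sum_{j\ge0}\beta_2^{j/2}\norm{x_{k+L+1+j}-y_{k+L+1+j}}\Big).
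\]
Hence $K\le\epsilon_0^{-1}+\epsilon_0^{-2}/(1-\sqrt{\beta_2})$. Fix $\lambda<1$ with $\lambda^2>\max(\beta_1,\beta_2)$. The total weight on a lag $i>L$ is at most $C\lambda^{i-L}$, with $C$ independent of $L$. This gives $N(\epsilon)\le L+C_0\log(2/\epsilon)$.

To bound $\Delta$, take the word with $n$ letters $\mathbf e_1/2$ followed by $2n$ letters $-\mathbf e_1/4$. As $n\to\infty$, its drift at $\rho=1$ tends to the weighted mean of the responses to the two constant inputs. Therefore
\[
\Delta\ge\Big|\frac{1}{3(1+2\epsilon_0)}-\frac{2}{3(1+4\epsilon_0)}\Big|=\frac1{3(1+2\epsilon_0)(1+4\epsilon_0)} .
\]
Finally, apply Lemma \ref{lem:upper} with $M_t=\mathrm{diag}(\sqrt{v_{t-L-1}}+\epsilon_0)^{-1}$ and $h_t=\beta_1u_t/(1-\beta_1)$. Here $M_{t+L}$ is $\mathcal H_t$-measurable, $\bar M=1/\epsilon_0$ and $m=1/(1+\epsilon_0)$. This gives the bound on $\mathcal E_T$. \qed

\section{Proof of Theorem \ref{thm:td}}

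\subsection{Supporting Lemmas}

Let $\mathcal F_t=\sigma(O_1,\dots,O_t)$, $e_t=\theta_t-\theta^*$ and $Y_t=1+\norm{e_t}+q_{t-1}$. Let $\mathcal P$ be the transition operator of $(O_t)$, and set
\[
\hat g(\theta,\cdot)=\sum_{k\ge0}\big(\mathcal P^kg(\theta,\cdot)-A(\theta-\theta^*)\big),\qquad \xi_{t+1}=\hat g(\theta_{t+1},O_{t+1})-\mathcal P\hat g(\theta_{t+1},O_t).
\]
The series converges geometrically and is affine in $\theta$. It satisfies $\hat g-\mathcal P\hat g=g-A(\theta-\theta^*)$. Since $\theta_{t+1}$ is $\mathcal F_t$-measurable, $\E[\xi_{t+1}\mid\mathcal F_t]=0$.

\begin{lemma}\label{lem:rep}
Let $F$ be buffered SGD with any gain $M$. Put $p_t=h_{t-1}+M\hat g(\theta_t,O_t)$ and $z_t=e_t-\alpha_tp_t$. Then $z_t$ is $\mathcal F_t$-measurable, and
\begin{equation}\label{eq:rep}
z_{t+1}=(I-\alpha_tMA)z_t-\alpha_tM\xi_{t+1}+\alpha_t^2\chi_{t+1},
\end{equation}
where $\norm{p_t},\norm{z_t},\norm{\xi_{t+1}},\norm{\chi_{t+1}}\le CY_t$.
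\end{lemma}

\begin{proof}
The growth bounds show that $\norm{g_t}$, $q_t$, $\norm{u_t}$ and $Y_{t+1}$ are at most $CY_t$. This gives the bounds on $p_t$, $z_t$ and $\xi_{t+1}$. Let $d_t=\mathcal P\hat g(\theta_{t+1},O_t)-\mathcal P\hat g(\theta_t,O_t)$, so that $\norm{d_t}\le C\alpha_tY_t$. The Poisson equation and \eqref{eq:buffer} give
\[
u_t=MAe_t+p_t-p_{t+1}+M\xi_{t+1}+Md_t .
\]
Substituting into $e_{t+1}=e_t-\alpha_tu_t$ yields \eqref{eq:rep} with
\[
\chi_{t+1}=-MAp_t-\alpha_t^{-1}Md_t+\alpha_t^{-2}(\alpha_t-\alpha_{t+1})p_{t+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:seq}
Let $j\in\{1,2\}$. If $y_t\ge0$ and $y_{t+1}\le(1-c\alpha_t)y_t+C\alpha_t^{j+1}$ for all large $t$, then $y_t=\mathcal O(\alpha_t^j)$.
\end{lemma}

\begin{proof}
For large $t$ we have $c\alpha_t\le1$ and $\alpha_t^j-\alpha_{t+1}^j\le\frac c2\alpha_t^{j+1}$. From then on, the bound $y_t\le D\alpha_t^j$ propagates by induction for any $D\ge2C/c$.
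\end{proof}

\subsection{Proof of Theorem \ref{thm:td}}

\textbf{Step 1: Rules that are not buffered SGD fail.} Take $w$ from Theorem \ref{thm:rigid}(b) and $\rho<1$ with $b_w(\rho)\ne0$. Use the cyclic chain with one action and $R_{\max}=\max_i\norm{w_i}$. At a nonzero letter, set $R(i)=R_{\max}$ and $\phi(i)=-w_i/R_{\max}$. At the zero letters, set $R(i)=0$ and let $\phi(i)$ run through all of $\mathbf e_1,\dots,\mathbf e_d$. Then Assumption \ref{asp:td} holds, $\theta^*=0$, and $\norm{g_t-w_{i_t}}\le2\norm{\theta_t}$.

For $y$ in a bounded set and all $x$, we have $\norm{F(x)-F(y)}\le C\norm{x-y}_\lambda$. Indeed, the Lipschitz bound applies when $\norm{x-y}_\lambda\le1$, and the growth bound applies otherwise. Hence
\begin{equation}\label{eq:close}
\norm{u_t-F(X_t)}\le C\sum_{i\le t}\lambda^{t-i}\norm{\theta_i}.
\end{equation}
Suppose $\E\norm{\theta_t}\to0$. Then \eqref{eq:close} and \eqref{eq:mean} give $\frac1T\sum_{t\le T}\E u_t\to b_w(\rho)\neq0$. But $u_t=(\theta_t-\theta_{t+1})/\alpha_t$, so this average tends to zero by \eqref{eq:abel}. Thus $F$ is not TD-consistent.

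By the ergodic theorem, $\frac1T\sum_{t\le T}F(X_t)\to b_w(\rho)$ almost surely. The same contradiction then arises on almost every path with $\theta_t\to0$, so such paths have probability zero. On such a path $u_t$ is bounded, so a projection onto a ball around the origin is eventually inactive and does not affect the argument.

\medskip\noindent
\textbf{Step 2: Consistency excludes unstable eigenvalues.} In Steps 2--4, $F$ is TD-consistent and hence buffered SGD. We claim that for every problem, $MA$ has no eigenvalue with negative real part.

Keep the state chain, the features and $\gamma$, and hence $A$. Use two equally likely actions $a\in\{0,1\}$ that do not affect transitions, with reward $R(s,a)=a$. Consistency implies $\sup_t\E Y_t^2<\infty$ and $\E\norm{z_t}^2\to0$. Suppose $v^*MA=\mu v^*$ for some $v\in\mathbb C^d\setminus\{0\}$ with $\mathrm{Re}\,\mu<0$. Then $v^*M\ne0$. By \eqref{eq:rep}, the sequence $y_t=\E|v^*z_t|^2$ satisfies
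\[
y_{t+1}\ge|1-\alpha_t\mu|^2y_t+\alpha_t^2\,\E|v^*M\xi_{t+1}|^2-C\alpha_t^2(\sqrt{y_t}+\alpha_t).
\]
For $k\ge1$, the function $\mathcal P^kg(\theta,(s,a,s'))$ depends only on $\theta$ and $s'$. So $\xi_{t+1}$ equals $-a_{t+1}\phi(s_{t+1})$ plus a term determined by $\mathcal F_t$ and $s_{t+2}$. The action $a_{t+1}$ is independent of these. Therefore
\[
\E|v^*M\xi_{t+1}|^2\ge\tfrac14\E|v^*M\phi(s_{t+1})|^2 ,
\]
and the right side has a positive limit because the features span $\R^d$. As $y_t\to0$ and $|1-\alpha_t\mu|\ge1$, the nonnegative sequence $y_t$ is eventually strictly increasing. This is a contradiction.

\medskip\noindent
\textbf{Step 3: The gain is symmetric.} By Step 2, $\mathrm{tr}(MA)\ge0$ for every TD matrix $A$, and hence for limits of such matrices. Fix $i\ne j$, $n\ge\max(d,3)$ and $\omega=2\pi/n$. On the cyclic chain over $\Z_n$, let $\rho,\gamma\uparrow1$, and let spanning features tend to $\phi(s)=\cos(\omega s)\mathbf e_i+\sin(\omega s)\mathbf e_j$. The limiting matrix is zero outside the coordinates $(i,j)$, where it equals
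\[
\frac12\begin{pmatrix}1-\cos\omega&-\sin\omega\\ \sin\omega&1-\cos\omega\end{pmatrix}.
\]
Thus $(1-\cos\omega)(M_{ii}+M_{jj})+(M_{ij}-M_{ji})\sin\omega\ge0$. Dividing by $\omega$ and letting $n\to\infty$ gives $M_{ij}\ge M_{ji}$. Exchanging $i$ and $j$ gives equality.

\medskip\noindent
\textbf{Step 4: The gain is positive definite.} Work in an orthonormal eigenbasis $v_1,\dots,v_d$ of $M$. Take states $0,\dots,d$, where state $0$ moves to a uniform state and every other state moves to $0$. Let $\phi(0)=0$ and $\phi(i)=\eta v_i$ with $0<\eta\le1$, and let all rewards be zero. Then $\theta^*=0$ and $g_t=\phi(s_t)\phi(s_t)^T\theta_t$. Also, $A$ is a positive multiple of $I$, so $M$ is positive semidefinite by Step 2.

Suppose $Mv_1=0$, and start from $\theta_1=v_1$. For small $\eta$, the matrix $\Gamma_t=\alpha_tM\phi(s_t)\phi(s_t)^T$ is diagonal with entries in $[0,1]$, and its first entry is zero. The vector $y_t=\theta_t-\alpha_th_{t-1}$ satisfies
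\[
y_{t+1}=(I-\Gamma_t)y_t-\Gamma_t\,\alpha_th_{t-1}+(\alpha_t-\alpha_{t+1})h_t .
\]
Fix $T$ and a sample path. Let $S=\max_{t\le T}\norm{\theta_t}_\infty$ and $\bar h=\max_{t\le T}\norm{h_t}$. Then $\bar h\le C\eta^2S$ with $C$ independent of $\eta$. At step $t\le T$, the quantity $\max(\norm{y_t}_\infty,\alpha\bar h)$ grows by at most $(\alpha_t-\alpha_{t+1})\bar h$. So $S\le1+3\alpha\bar h$, which gives $S\le2$ for small $\eta$, uniformly in $T$. The first coordinate of the recursion now gives $|v_1^T\theta_t-1|\le2\alpha\bar h\le4\alpha C\eta^2$. For small $\eta$ this contradicts consistency.

\medskip\noindent
\textbf{Step 5: Sufficiency.} Let $F$ be buffered SGD with $M$ symmetric positive definite, and write $|z|^2=z^TM^{-1}z$. All inequalities below are for large $t$. This is enough, since every variable is bounded at each fixed time.

Positive definiteness of $A+A^T$ gives $|(I-\alpha_tMA)z|^2\le(1-c\alpha_t)|z|^2$. From $\norm{e_t}\le\norm{z_t}+C\alpha_tY_t$ and $q_t=\lambda q_{t-1}+\norm{g_t}$ we get
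\[
Y_t\le2(1+\norm{z_t}+q_{t-1}),\qquad q_t\le\tfrac{1+\lambda}2\,q_{t-1}+C(1+\norm{z_t}).
\]
Put $V_t=\E|z_t|^2$ and $S_t=\E q_{t-1}^2$. By \eqref{eq:rep} and Young's inequality, there are $C_1$ and $\lambda_1<1$ such that
\[
V_{t+1}\le(1-c\alpha_t)V_t+C_1\alpha_t^2(1+V_t+S_t),\qquad S_{t+1}\le\lambda_1S_t+C_1(1+V_t).
\]
Hence $U_t=V_t+\frac{2C_1}{1-\lambda_1}\alpha_t^2S_t$ satisfies $U_{t+1}\le(1-c\alpha_t/2)U_t+C\alpha_t^2$. Lemma \ref{lem:seq} gives $V_t=\mathcal O(\alpha_t)$. It follows that $S_t$ and $\E Y_t^2$ are bounded, and that $\E\norm{e_t}^2=\mathcal O(\alpha_t)$.

\medskip\noindent
\textbf{Step 6: Comparison with preconditioned TD.} Lemma \ref{lem:rep} and Step 5 also apply to $\theta'_t$, with zero buffer. Mark its quantities by primes. Since $\hat g$ is affine,
\[
\|\xi_{t+1}-\xi'_{t+1}\|\le C\|\theta_{t+1}-\theta'_{t+1}\|\le C\|z_t-z'_t\|+C\alpha_t(Y_t+Y'_t).
\]
Subtract the two versions of \eqref{eq:rep} and put $D_t=\E|z_t-z'_t|^2$. For large $t$,
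\[
D_{t+1}\le(1-c\alpha_t)D_t+C\alpha_t^2\big(D_t+\sqrt{D_t}+\alpha_t^2\big)\le(1-c\alpha_t/2)D_t+C\alpha_t^3 .
\]
Lemma \ref{lem:seq} gives $D_t=\mathcal O(\alpha_t^2)$. Since $\theta_t-\theta'_t=z_t-z'_t+\alpha_t(p_t-p'_t)$, we conclude that $\E\norm{\theta_t-\theta'_t}^2=\mathcal O(1/t)$. \qed

\section{Proof of Proposition \ref{prop:tv}}

The space of histories is separable. The averages $\bar F_T=\frac1T\sum_{t\le T}F_t$ are uniformly bounded and uniformly Lipschitz on bounded sets. A diagonal argument gives a pointwise convergent subsequence, and every subsequential limit $\bar F$ satisfies Assumption \ref{asp:fade}.

Let $X$ be the stationary history of a cyclic chain. Uniformity of the constants gives $\norm{\E F_t(X_t)-\E F_t(X)}\le C\lambda^t$. Hence
\[
\frac1T\sum_{t\le T}\E F_t(X_t)=\E\bar F_T(X)+\mathcal O(1/T).
\]
By bounded convergence, the right side tends along the subsequence to the drift of $\bar F$. So \eqref{eq:mean} holds along that subsequence, with $F_t$ on the left and the drift of $\bar F$ on the right.

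The proof of Lemma \ref{lem:lower}, and the argument in expectation in Step 1 of the proof of Theorem \ref{thm:td}, use the rule only through \eqref{eq:mean} and through bounds that are uniform in $t$. If $\bar F$ is not buffered SGD, apply them along the subsequence to the word that Theorem \ref{thm:rigid}(b) gives for $\bar F$. They show that the algorithm is neither PG-consistent nor TD-consistent. \qed

\end{document}
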